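\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\vt}{\vartheta}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fc}{\mathfrak c}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bG}{\mathbf G}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bX}{\mathbf X}
\newcommand{\ov}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\std}{\stackrel{d}{\to}}

\title{Lower bounds for two-step estimation of a bivariate L\'evy process}
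\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-step method for a L\'evy copula model fits the margins by maximum likelihood and then solves a scalar equation for the dependence parameter. We ask how much a better equation can achieve. We admit every inference function that is a sum over the common jumps and changes sign once near the true value, without smoothness or moment conditions. Jumps larger than $\eps$ are observed on a fixed time interval, $\eps\to0$, and $N$ is the expected number of observed jumps of the less active component. For the stable Clayton subordinator with distinct indices and dependence parameter $\de\sim N^b$, $b>0$, we find the exact local asymptotic minimax bound of this class for $\log\de$, except at the thresholds $b=1/4,3/8,5/12,\ldots$. The best efficiency is $100\%$ below the first threshold, then $12.6\%$, $4.8\%,\ldots$, and zero for $b\ge1/2$, whereas a joint fit is efficient for all $b>1/4$. We also construct a smooth model with gamma margins and fixed parameters in which no estimator of the class is consistent, although least squares regression gives a $\sqrt N$-consistent estimator.
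\end{abstract}

\section{Introduction}\label{s1}

Esmaeili and Kl\"uppelberg~\cite{EK} carried the method of inference functions for margins over to L\'evy processes. Each marginal L\'evy measure is fitted to the jumps larger than $\eps$ in its own component. The fitted margins are then inserted into the likelihood of the common jumps, which is maximized over the L\'evy copula parameter $\de$ alone. They formulate the method for stable margins with different parameters, prove asymptotic normality for equal margins and a fixed Clayton L\'evy copula, and observe a moderate loss of efficiency in simulations. Grothe and Nicklas~\cite{GN} use the same separation for vine constructions. For distributional copulas, the efficiency of the method was studied by Joe~\cite{Joe}, including the limit of complete dependence.

It is natural to try to remove the loss by choosing a better inference function in the second step. This paper determines the limits of that approach. We allow any sum over the common jumps, with terms depending arbitrarily on the marginal estimates, provided the estimator is located where the sum changes sign (Definition~\ref{def}).

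Our first result, Theorem~\ref{main}, concerns the stable Clayton subordinator of \cite[Section~3.1]{EK} with indices $\al_1>\al_2$ under strong dependence, $\de\sim N^b$. For $b<1/4$ a suitable second step is fully efficient. Once $b$ exceeds $1/4$, every second step loses more than $87\%$ of the information, in the local minimax sense. Further losses occur at $b=3/8,5/12,\ldots$, and for $b\ge1/2$ locally uniform $\sqrt N$-consistency for $\log\de$ is impossible. Between the thresholds the bounds are attained. Our second result, Theorem~\ref{gamma}, shows that the failure can be complete at fixed parameter values. For two gamma processes joined by a L\'evy copula with a positive analytic density, no two-step estimator is consistent. In both models a linear regression of one logarithmic jump size on the other removes the difficulty.

The inference functions that attain our bounds are projected scores in the sense of Small and McLeish~\cite{SM} and Waterman and Lindsay~\cite{WL}. That orthogonality of order $k$ suffices for a plug-in error $o(N^{-1/(2k+2)})$ is due to Mackey, Syrgkanis and Zadik~\cite{MSZ}; Bonhomme, Jochmans and Weidner~\cite{BJW} develop this for likelihood models. Our contribution is the converse. Earlier negative results take a regular class of estimating functions as given. Thus \cite{MSZ} excludes nondegenerate smooth second-order orthogonal moments in a partially linear model with Gaussian treatment noise, Amari and Kawanabe~\cite{AK} and Labouriau~\cite{Lab} treat the efficiency of regular unbiased estimating functions, and Escanciano and Terschuur~\cite{ET} study the cost of second-order orthogonality. We assume neither orthogonality, unbiasedness nor regularity. Lower bounds for all estimators with a given pilot accuracy, as in Balakrishnan, Kennedy and Wasserman~\cite{BKW}, rest on infinite-dimensional nuisance parameters. Our models have five parameters and admit good estimators, so the proofs must exploit the additive form of the second step.

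Section~\ref{s2} presents the observation scheme and the two models, and Section~\ref{s3} defines the class of estimators. The main results are proved in Section~\ref{s4}. Section~\ref{s5} treats estimation without the two-step restriction, and Section~\ref{s6} compares the bounds with the estimator of \cite{EK}. The more computational proofs are in the Appendix.

\section{Preliminaries}\label{s2}

\subsubsection*{The L\'evy copula}

Let $(S_1,S_2)$ be a driftless subordinator whose marginal tail integrals $\ov\Pi_k(x)=\Pi_k([x,\infty))$ are decreasing bijections of $(0,\infty)$. Its joint tail integral is $\fC_\de(\ov\Pi_1(x),\ov\Pi_2(y))$, where $\fC_\de$ is a L\'evy copula; see Kallsen and Tankov~\cite{KT}. In our examples $\fC_\de$ has a density $\fc_\de$ on $(0,\infty)^2$ which integrates to one in each variable.

We observe the process on the time interval $[0,1]$ and associate with a jump $(X,Y)$ the point $(U,V)=(\ov\Pi_1(X),\ov\Pi_2(Y))$. These points form a Poisson process with intensity $\fc_\de$. Equivalently, the $V$'s form a unit rate Poisson process, and the $U$'s are conditionally independent marks with densities $\fc_\de(\cdot,V)$.

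\subsubsection*{The observation scheme}

As in \cite{EK}, a coordinate of a jump is observed if it exceeds $\eps$. The number $n_k$ of observed jumps of $S_k$ is Poisson with mean $N_k=\ov\Pi_k(\eps)$. The second component will be the less active one, and we write $n=n_2$ and $N=N_2$. Let $(X_i,Y_i)$, $i=1,\ldots,n$, be the jumps with $Y_i>\eps$, and put $\bY=(Y_1,\ldots,Y_n)$. Those with $X_i>\eps$ are the \emph{common jumps}. The \emph{single jumps} of $S_1$ are the values $X$ with $X>\eps\ge Y$. They form a Poisson process $\bX^\bot$ independent of $(X_i,Y_i)_{i\le n}$.

All limits refer to $\eps\to0$, and ``w.h.p.''\ means with probability tending to one. We write $\eta$ for the full parameter vector, $\Phi$ for the standard normal distribution function, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

\begin{example}[Stable Clayton subordinator]\label{exC}
Let $\ov\Pi_k(x)=c_kx^{-\al_k}$ and $\fC_\de(u,v)=(u^{-\de}+v^{-\de})^{-1/\de}$. Put
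\[
E_i=\log\frac{N}{V_i},\qquad W_i=\de\log\frac{U_i}{V_i},\qquad \Lambda(w)=\frac1{1+e^{-w}}.
\]
We have $\partial_v\fC_\de(u,v)=(1+(v/u)^\de)^{-1-1/\de}$. Hence, given $n$, all $E_i$ and $W_i$ are independent, the $E_i$ are standard exponential, and the $W_i$ have density
\[
f_a=a\Lambda^a(1-\Lambda),\qquad a=1+1/\de .
\]
Note that $f_1$ is the logistic density and that $f_a(w)\le2e^{-|w|}$ for $a\in[1,2]$. We study this model under the following condition.
\begin{itemize}
\item[(A)] The parameters may depend on $\eps$. The marginal parameters converge to limits with $c_1,c_2>0$ and $0<\al_2<\al_1<1$, and $\de/N^b\to1$ for some $b>0$.
\end{itemize}
Under (A), $\log N_1/\log N$ converges to a limit larger than one.
\end{example}

\begin{example}[Gamma band subordinator]\label{exG}
Let $\ov\Pi_k(x)=c_k\int_x^\infty s^{-1}e^{-\beta_ks}\,ds$ with $c_1>c_2>0$ and $\beta_1,\beta_2>0$. With Euler's constant $\gamma$,
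\begin{equation}\label{expint}
0\le\ov\Pi_k(x)+c_k\big(\gamma+\log(\beta_kx)\big)\le c_k\beta_kx ,
\end{equation}
so that $N_k=c_k|\log\eps|+O(1)$. For $\de>0$ define
\[
\fc_\de(u,v)=q_\de(u-v)+q_\de(u+v),\qquad q_\de(w)=\frac{\Phi(w+\de)-\Phi(w-\de)}{2\de}.
\]
Since $q_\de$ is a symmetric probability density, $\fc_\de$ is a L\'evy copula density. It is positive and analytic in $(u,v,\de)$. The marks can be represented as
\begin{equation}\label{band}
U_i=|V_i+\de\zeta_i+\xi_i|,
\end{equation}
with independent $\zeta_i$ uniform on $(-1,1)$ and $\xi_i$ standard normal. Thus the small jumps follow, up to negligible terms, a linear regression of $\log X$ on $\log Y$, and $\de$ determines the error variance. As $\max_iU_i\le N+O_P(\log N)$ and $c_1>c_2$, w.h.p.\ all $X_i$ exceed $\eps$.
\end{example}

\section{Two-step estimation with a general inference function}\label{s3}

\textbf{Step 1:} Each margin is fitted by maximum likelihood, as in Basawa and Brockwell~\cite{BB}. The estimates for $S_1$ are functions of a sufficient statistic $T_1$. For a stable margin $T_1=(n_1,\sum\log(X/\eps))$, and for a gamma margin $T_1=(n_1,\sum X)$, with sums over all $X>\eps$. In the stable case the fitted tail integral is $n_1(x/\eps)^{-\wt\al_1}$, where $\wt\al_1=n_1/\sum\log(X/\eps)$. The same applies to $S_2$. We denote the fitted tail integrals at $X_i$ and $Y_i$ by $\wt U_i$ and $\wt V_i$.

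\medskip\noindent
\textbf{Step 2:} The estimator $\wt\de$ of \cite{EK} solves $l'(\vt)=0$, where
\begin{equation}\label{lik}
l(\vt)=\sum_{i\le n:\,X_i>\eps}\log\fc_\vt(\wt U_i,\wt V_i)-\fC_\vt(n_1,n_2).
\end{equation}
We replace $l'$ by an arbitrary \emph{inference function}
\begin{equation}\label{Psi}
\Psi(\vt)=\psi_0(\vt,\bG)+\sum_{i\le n:\,X_i>\eps}\psi_i(X_i;\vt,\bG),\qquad \bG=(T_1,\bY).
\end{equation}
The $\psi_i$ are real measurable functions and may change with $\eps$. Through $\bG$ they may depend on all estimates from Step 1, and even on the entire sample of the second component.

\begin{definition}\label{def}
Let $\cN_\eps$ be sets of parameter vectors and $J_\eps$ intervals. An estimator $\wh\de$ is a \emph{two-step estimator on $(\cN_\eps,J_\eps)$} if, for some inference function \eqref{Psi},
\[
\sup_{\vt\in J_\eps}\ \sup_{\eta\in\cN_\eps}\PP_\eta\big(\{\wh\de>\vt\}\,\triangle\,\{\Psi(\vt)>0\}\big)\to0 .
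\]
\end{definition}

\begin{remark}
The condition says that, within $J_\eps$, the function $\Psi$ is positive exactly to the left of $\wh\de$. Some such condition is needed, since every estimator is a root of $\Psi\equiv0$. Roots outside $J_\eps$ are allowed and may be discarded by any rule. The definition also covers the maximizer of a differentiable additive criterion whose derivative changes sign only once.
\end{remark}

\subsection{Projected scores for the stable Clayton subordinator}\label{s31}

Let $\chi(w)=w\tanh(w/2)-1$ be the logistic scale score. For $j\ge0$ and $a\in[1,2]$, let $h_{j,a}$ be $\chi$ minus its orthogonal projection in $L^2(f_a)$ onto the polynomials in $\Lambda$ of degree at most $2j+1$. Define $B_{l,a}=f_a^{(l)}/f_a$ and
\begin{equation}\label{Ij}
I_j=\frac43\sum_{i>j}\Big(\frac1{(2i-1)^2}-\frac1{(2i+2)^2}\Big).
\end{equation}
In particular $I_0=(\pi^2+3)/9$, $I_1=I_0-5/4$, $I_2=I_1-1/9$, and $I_j\downarrow0$. The next lemma is proved in the Appendix.

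\begin{lemma}\label{scores}
\begin{itemize}
\item[(i)] $B_{l,a}$ and $\chi-h_{j,a}$ are polynomials in $\Lambda$ with coefficients smooth in $a$. Each derivative $h_{j,a}^{(l)}$, $l\ge1$, and the function $wh''_{j,a}(w)$ are bounded uniformly in $a$.
\item[(ii)] $\int h_{j,a}^{(l)}f_a=0$ for $0\le l\le2j+1$.
\item[(iii)] $h_{j,1}=\chi-\sum_{l=1}^{2j}d_lB_{l,1}$ with constants $d_l$ depending on $j$. Moreover,
\[
\int h_{j,1}^2f_1=\int wh_{j,1}'(w)f_1(w)\,dw=I_j,\qquad \int\chi''f_1=\tfrac12 .
\]
\end{itemize}
\end{lemma}

Given statistics $R_1,\ldots,R_n$, put
\begin{equation}\label{Psij}
\Psi_j(\vt)=-\sum_{i=1}^nh_{j,1+1/\vt}(\vt R_i),\qquad\vt\ge1 .
\end{equation}
Let $\wh\de_j(R)$ be the root of $\Psi_j$ nearest to the pilot estimate $\ov\de=\pi(3n^{-1}\sum R_i^2)^{-1/2}$. With
\[
R_i=D_i:=\log(\wt U_i/\wt V_i),
\]
the function \eqref{Psij} has the form \eqref{Psi}. If there is no root, or if some $X_i$ is unobserved, the estimator is defined arbitrarily.

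\section{Asymptotic bounds for the two-step estimates}\label{s4}

\subsection{Auxiliary results}\label{s41}

\begin{lemma}\label{regr}
Under {\rm(A)}, w.h.p.\ $U_i\le2N$ and $X_i>\eps$ for all $i\le n$, and
\[
D_i=\frac\rho\de\Big(W_i+\frac{\de}{\sqrt N}(Z_1+Z_2E_i)\Big),
\]
where $\rho=\wt\al_1/\al_1=1+o_P(N^{-1/2})$ and $(Z_1,Z_2)$ is asymptotically standard normal.
\end{lemma}

\begin{proof}
The first claim follows from $\max_i|W_i|=O_P(\log N)$ and $N_1/N\to\infty$. With $\ov E=n^{-1}\sum E_i$, Step 1 gives
\begin{equation}\label{errors}
\log\frac{\wt U_i}{U_i}=\log\frac{n_1}{N_1}+(1-\rho)\log\frac{N_1}{U_i},\qquad
\log\frac{\wt V_i}{V_i}=\log\frac nN+\Big(1-\frac1{\ov E}\Big)E_i .
\end{equation}
Both $\log(n_1/N_1)$ and $\rho-1$ are $O_P(N_1^{-1/2})$. Inserting $\log(N_1/U_i)=\log(N_1/N)+E_i-W_i/\de$ yields the formula for $D_i$ with
\[
Z_1=-\sqrt N\log(n/N)+o_P(1),\qquad Z_2=\sqrt N(1/\ov E-1)+o_P(1).\qedhere
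\]
\end{proof}

Thus Step 1 displaces the $W_i$ by amounts of order $\de/\sqrt N$. The next lemma, proved in the Appendix, says that the many single jumps mask the contribution of the common jumps to $T_1$.

\begin{lemma}\label{decouple}
Under {\rm(A)}, the total variation distance between the joint law of $T_1$ and $(X_i,Y_i)_{i\le n}$ and the product of their laws tends to zero.
\end{lemma}

Our main tool shows that a uniformly small change of density acts on any additive statistic like a translation. The constant does not depend on $n$, so the two product measures may be almost singular.

\begin{lemma}\label{shift}
Let $P$ be a probability measure and $\Psi(w)=\psi_0+\sum_{i=1}^n\psi_i(w_i)$, with a constant $\psi_0$ and real measurable $\psi_i$. For bounded $g$ write $Q_g=(1+g-Pg)P$, where $Pg=\int g\,dP$. For every $r\in(0,1)$ there are a nondecreasing function $F:\mathbb R\to[0,1]$ and a linear functional $\ell$ such that
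\[
\big|Q_g^{\otimes n}(\Psi>0)-F(\ell(g))\big|\le Cr^{1/3}\qquad\text{whenever }|g-Pg|\le r .
\]
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
We may assume that $Pg=0$ and that each $\psi_i$, $i\ge1$, has median zero under $P$. Put $F(y)=P^{\otimes n}(\Psi+y>0)$ and $M=r^{-2/3}$. Let $(W_i,W_i')$ be independent maximal couplings of $P$ and $Q_g$. Restricted to $\{W_i\ne W_i'\}$, the laws of $W_i$ and $W_i'$ are $(P-Q_g)_+$ and $(Q_g-P)_+$, and both are bounded by $rP$.

If $\sum_iP(\psi_i\ne0)\le M$, then $\Psi(W)\ne\Psi(W')$ has probability at most $2rM=2r^{1/3}$, and we take $\ell=0$. Otherwise there is, by continuity, a $t>0$ such that
\[
\sum_{i=1}^n\int\min(1,\psi_i^2/t^2)\,dP=M .
\]
Let $\bar\psi_i=\max(-t,\min(\psi_i,t))$ and $\ell(g)=\sum_i\int\bar\psi_i\,(g-Pg)\,dP$. With probability at least $1-2rM$, no index with $W_i\ne W_i'$ has $|\psi_i(W_i)|>t$ or $|\psi_i(W'_i)|>t$. In that case
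\[
\Psi(W')-\Psi(W)=\sum_{i=1}^n\big(\bar\psi_i(W_i')-\bar\psi_i(W_i)\big).
\]
The right side has mean $\ell(g)$ and variance at most $4r\sum_iP\bar\psi_i^2=4rMt^2$. By Chebyshev's inequality,
\begin{equation}\label{transl}
\PP\big(|\Psi(W')-\Psi(W)-\ell(g)|>t\big)\le6r^{1/3}.
\end{equation}

Esseen's inequality \cite{Ess} states that independent real random variables $\Gamma_i$, with independent copies $\Gamma_i^*$, satisfy
\[
\sup_y\PP\Big(y\le\sum_i\Gamma_i\le y+t\Big)\le C_0\Big(\sum_i\EE\min\big(1,(\Gamma_i-\Gamma_i^*)^2/t^2\big)\Big)^{-1/2}
\]
with an absolute constant $C_0$. Take $\Gamma_i=\psi_i(W_i)$. As the medians vanish, $\PP(|\Gamma_i-\Gamma_i^*|\ge s)\ge\frac12\PP(|\Gamma_i|\ge s)$, so the sum on the right is at least $M/2$. Hence $\PP(|\Psi(W)+\ell(g)|\le t)\le 2\sqrt2\,C_0r^{1/3}$. Together with \eqref{transl} this proves the lemma.
\end{proof}

We apply this to the following local family. Fix $b>0$ and an integer $k\ge2$, and put
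\[
\de_\eps=N^b,\qquad a_\eps=1+1/\de_\eps,\qquad B_l=B_{l,a_\eps},\qquad\omega=N^{-1/(2k)}.
\]
For $z,\theta\in\mathbb R$ define
\begin{align*}
p_{z,\theta}(w)&=e^{\theta/\sqrt N}f_a\big(e^{\theta/\sqrt N}(w-z\omega)\big),\qquad a=1+e^{-\theta/\sqrt N}/\de_\eps,\\
g_{z,\theta}&=\sum_{l=1}^k\frac{(-z\omega)^l}{l!}B_l-\frac{\theta}{\sqrt N}\,\chi .
\end{align*}
From now on, $P$ is the law with density $f_{a_\eps}$ conditioned on $\{|w|\le3\log N\}$, and in $Q_g$ the function $g$ is restricted to this interval. The proof of the next lemma is also in the Appendix.

\begin{lemma}\label{local}
Fix $z,\theta,d_1,\ldots,d_k\in\mathbb R$ and $x>0$. Let $g=g_{z,\theta}$, $h=\chi-\sum_ld_lB_l$ and $I=\int(\chi-\sum_ld_lB_{l,1})^2f_1$. Uniformly over integers $n$ with $|n-N|\le N^{2/3}$,
\[
\big\|p_{z,\theta}^{\otimes n}-Q_g^{\otimes n}\big\|\to0,\qquad
\big\|Q_{g-2xh/\sqrt N}^{\otimes n}-Q_g^{\otimes n}\big\|\to2\Phi(x\sqrt I)-1 .
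\]
\end{lemma}

\subsection{The efficiency bound for the stable Clayton subordinator}\label{s42}

We begin with the upper bound, in a form that will also serve in Section~\ref{s5}.

\begin{proposition}\label{upper}
Assume {\rm(A)}, fix $j\ge0$, and suppose that w.h.p.
\[
R_i=\frac\rho\de(W_i+\mu_0+\mu_1E_i),\qquad \rho-1=o_P(N^{-1/2}),\qquad|\mu_0|+|\mu_1|=o_P\big(N^{-1/(4j+4)}\big).
\]
Then $\sqrt N\log(\wh\de_j(R)/\de)$ is asymptotically normal with mean zero and variance $1/I_j$. Moreover, for some $s_0>0$, w.h.p.\ $\Psi_j$ is strictly decreasing on $[\de e^{-s_0},\de e^{s_0}]$.
\end{proposition}

\begin{proof}
Write $h=h_{j,1+1/\de}$. Since $h$ is Lipschitz, replacing $\rho$ by one changes $\Psi_j(\de)$ by $o_P(\sqrt N)$. Expand $h(W_i+\mu_0+\mu_1E_i)$ about $W_i$ to order $2j+1$. The remainders add up to $O_P(N)(|\mu_0|+|\mu_1|)^{2j+2}=o_P(\sqrt N)$. The terms of order $l\in\{1,\ldots,2j+1\}$ are combinations, with coefficients $o_P(1)$, of the sums $\sum_ih^{(l)}(W_i)E_i^m$, $m\le l$. These sums are $O_P(\sqrt N)$ by Lemma~\ref{scores}(ii). Therefore
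\[
-N^{-1/2}\Psi_j(\de)=N^{-1/2}\sum_ih(W_i)+o_P(1),
\]
which is asymptotically normal with variance $I_j$ by Lyapunov's theorem.

By Lemma~\ref{scores}(i), uniformly for $|s|\le1$,
\[
-\frac1n\frac{d}{ds}\Psi_j(\de e^s)=\frac1n\sum_ie^s\de R_i\,h_{j,1}'(e^s\de R_i)+O(1/\de).
\]
The function $wh_{j,1}'(w)$ is Lipschitz, so by Lemma~\ref{scores}(iii) the right side differs from $I_j$ by at most $C|s|+o_P(1)$. This gives the monotonicity, and a root in the stated interval with the asserted limit law. The logistic variance is $\pi^2/3$, so $\ov\de/\de\to1$ in probability, and w.h.p.\ this root is the one selected.
\end{proof}

For the lower bound fix $c_1,c_2>0$, $0<\al_2<\al_1<1$ and $b>0$. With $N=c_2\eps^{-\al_2}$ and $\de_\eps=N^b$, let
\begin{equation}\label{nbhd}
\begin{aligned}
J_\eps&=\{\de:|\log(\de/\de_\eps)|\le N^{-1/2}\log N\},\\
\cN_\eps&=\{(c_1,\al_1,c_2',\al_2,\de):|\log(c_2'/c_2)|\le N^{-1/2},\ \de\in J_\eps\}.
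\end{aligned}
\end{equation}
Only one marginal parameter varies, and it moves the mean of $n$ by at most about one standard deviation. Every sequence of parameters from $\cN_\eps$ satisfies (A). Define
\[
\mathcal R_\eps(\wh\de,x)=\sup_{\eta\in\cN_\eps}\PP_\eta\big(\sqrt N\,|\log(\wh\de/\de)|\ge x\big),\qquad
b_0=0,\quad b_j=\frac12-\frac1{4j}\quad(j\ge1).
\]

\begin{theorem}\label{main}
Consider the stable Clayton subordinator with $\al_1>\al_2$ and the neighbourhoods \eqref{nbhd}. Let $j\ge0$ and $x>0$.
\begin{itemize}
\item[(i)] If $b>b_j$, every two-step estimator on $(\cN_\eps,J_\eps)$ satisfies
\[
\liminf_{\eps\to0}\mathcal R_\eps(\wh\de,x)\ge2\Phi(-x\sqrt{I_j}).
\]
\item[(ii)] If $b<b_{j+1}$, then $\wh\de_j(D)$ is a two-step estimator on $(\cN_\eps,J_\eps)$, and
\[
\lim_{\eps\to0}\mathcal R_\eps(\wh\de_j(D),x)=2\Phi(-x\sqrt{I_j}).
\]
\item[(iii)] If $b\ge1/2$, then $\mathcal R_\eps(\wh\de,x)\to1$ for every two-step estimator on $(\cN_\eps,J_\eps)$.
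\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) follows from Lemma~\ref{regr} and Proposition~\ref{upper}, applied along arbitrary sequences from $\cN_\eps$, because $b<b_{j+1}$ means $\de/\sqrt N=o(N^{-1/(4j+4)})$. Part (iii) follows from (i) as $j\to\infty$. For $j=0$, part (i) holds for all estimators, as shown in Theorem~\ref{full}(i) below. So let $j\ge1$ and $k=2j$.

\emph{Reduction to independent observations.}
Let $\PP_{z,\theta}$ correspond to $c_2'=c_2e^{z\omega/\de_\eps}$ and $\de=\de_\eps e^{\theta/\sqrt N}$. We shall use finitely many fixed pairs $(z,\theta)$. The assumption $b>b_j$ says that $\omega/\de_\eps=o(N^{-1/2})$. Hence these parameters eventually lie in $\cN_\eps$. Also, the laws of $\bY$ under them are within $o(1)$ in total variation, since only the Poisson mean changes, by $o(\sqrt N)$.

The variables $W_i^0=\de_\eps\log(c_1X_i^{-\al_1}/(c_2Y_i^{-\al_2}))$ are, given $\bY$, independent with density $p_{z,\theta}$. The law of $T_1$ does not involve $(z,\theta)$. By Lemma~\ref{decouple} we may therefore assume, at a cost $o(1)$, that $\bG$ has a law free of $(z,\theta)$ and that $(W_i^0)_{i\le n}$ has conditional law $p_{z,\theta}^{\otimes n}$ given $\bG$.

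Fix a deterministic $\vt=\vt_\eps$ and a value of $\bG$ with $|n-N|\le N^{2/3}$. Then $\Psi(\vt)$ is an additive function of the $W_i^0$. Apply Lemma~\ref{shift} with $r=\omega\log N$, and Lemma~\ref{local}. Uniformly in $\bG$,
\[
\PP_{z,\theta}(\Psi(\vt)>0\mid\bG)=F(A(z)+\theta\lambda)+o(1),
\]
where
\[
A(z)=\sum_{l=1}^k\frac{(-\omega)^l\ell(B_l)}{l!}\,z^l,\qquad\lambda=-\frac{\ell(\chi)}{\sqrt N}.
\]
Here $F$ and $\ell$ depend on $\bG$ and $\eps$, but not on $(z,\theta)$.

\emph{A bound for the average power.}
Fix $\theta$ and $\tau\in(0,1)$, and put
\[
\Delta(z)=F\big(A(z)+(\theta+2x)\lambda\big)-F\big(A(z)+\theta\lambda\big).
\]
We claim that there is an integer $M=M(j,\tau,x)$ such that, uniformly in $\bG$,
\begin{equation}\label{power}
\frac1M\sum_{z=1}^M\Delta(z)\le \kappa_\tau+o(1),\qquad \kappa_\tau:=2\Phi\big((1+\tau)x\sqrt{I_j}\big)-1+\tau .
\end{equation}
This is clear if $\lambda\le0$, so let $\lambda>0$. Take the constants $d_l$ from Lemma~\ref{scores}(iii), and put $h=\chi-\sum_ld_lB_l$ and $\lambda^*=-\ell(h)/\sqrt N$.

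Suppose first that $\lambda\le(1+\tau)\lambda^*$. With $g=g_{z,\theta}$ and $g'=g-2(1+\tau)xh/\sqrt N$, monotonicity of $F$ and Lemma~\ref{shift} give
\[
\Delta(z)\le F(\ell(g'))-F(\ell(g))\le\|Q_{g'}^{\otimes n}-Q_g^{\otimes n}\|+o(1).
\]
By Lemma~\ref{local}, \eqref{power} then holds for every fixed $M$.

Suppose next that $\lambda>(1+\tau)\lambda^*$. Then
\[
N^{-1/2}\Big|\sum_{l=1}^kd_l\,\ell(B_l)\Big|=\lambda-\lambda^*\ge\tau\lambda/2 .
\]
Since $\omega^l\ge N^{-1/2}$ for $l\le k$, some coefficient of $A$ has modulus at least $c\tau\lambda$, where $c>0$ depends only on $j$. Assume that an interval $[y,y+2x\lambda]$ contains $A(z)$ for more than $\tau M$ values $z\in\{1,\ldots,M\}$. For large $M$ we can select $k+1$ of them with mutual distances at least $\tau M/(2k)$. Lagrange interpolation of $A-y$ at these points bounds the coefficient of $z^l$, $1\le l\le k$, in modulus by
\[
(k+1)\,2x\lambda\binom kl\Big(\frac{2k}\tau\Big)^kM^{-l}.
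\]
This is less than $c\tau\lambda$ once $M=M(j,\tau,x)$ is large, a contradiction. Hence no point lies in more than $\tau M$ of the intervals $[A(z)+\theta\lambda,A(z)+(\theta+2x)\lambda]$. The total increase of $F$ is at most one, so $\sum_z\Delta(z)\le\tau M$. This proves \eqref{power}.

\emph{From tests to estimators.}
Let $\wh\theta=\sqrt N\log(\wh\de/\de_\eps)$, $\theta_m=2xm$ and $\ov\PP_m=M^{-1}\sum_{z=1}^M\PP_{z,\theta_m}$ for $m=0,\ldots,K$. Integrating \eqref{power} over $\bG$ and using Definition~\ref{def}, we obtain for $1\le m\le K$
\[
\ov\PP_m(\wh\theta>\theta_m-x)-\ov\PP_{m-1}(\wh\theta>\theta_m-x)\le\kappa_\tau+o(1).
\]
Since $\theta_m-x=\theta_{m-1}+x$, it follows that
\begin{equation}\label{telescope}
\sum_{m=0}^K\ov\PP_m(|\wh\theta-\theta_m|<x)\le\sum_{m=0}^K\big[\ov\PP_m(\wh\theta>\theta_m-x)-\ov\PP_m(\wh\theta>\theta_m+x)\big]\le1+K\kappa_\tau+o(1).
\end{equation}
Thus $\liminf\mathcal R_\eps(\wh\de,x)\ge1-\kappa_\tau-1/(K+1)$. Letting $K\to\infty$ and $\tau\to0$ gives (i).
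\end{proof}

\begin{remark}
At $b=b_j$, $j\ge1$, the theorem only places the optimal risk between the values belonging to $I_{j-1}$ and $I_j$. Note also that here, as in \cite{EK}, the single jumps of $S_1$ enter only through Step 1. The next theorem does not need this restriction.
\end{remark}

\subsection{Inconsistency for the gamma band subordinator}\label{s43}

The rate $\beta_2$ of a gamma process cannot be estimated consistently from its own path on $[0,1]$. This does not prevent estimation of $\de$, as Proposition~\ref{gammafull} will show. However, no inference function can remove its effect. The proof is a probabilistic version of the summability argument for threshold functions; see Elgot~\cite{Elg}.

\begin{theorem}\label{gamma}
In Example~\ref{exG} fix $c_1>c_2>0$, $\beta_1>0$ and a nonempty open interval $J\subset(0,\infty)$. There is a finite set $\cN$ of parameter vectors, independent of $\eps$, with these values of $c_1,c_2,\beta_1$ and with $\de\in J$, such that no two-step estimator on $(\cN,J)$ is consistent at all points of $\cN$. This remains true if the functions $\psi_i$ in \eqref{Psi} may also depend arbitrarily on the single jumps $\bX^\bot$.
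\end{theorem}

\begin{proof}
Choose an integer $k\ge1$ and $a>0$ with $ka,(k+1)a\in J$. Let
\[
\cZ=a\{-k,-k+2,\ldots,k\},\qquad\cZ'=a\{-k+1,-k+3,\ldots,k-1\}.
\]
The set $\cN$ consists of two groups of parameters,
\[
(\de,\beta_2)=(ka,e^{-z/c_2}),\ z\in\cZ,\qquad\text{and}\qquad(\de,\beta_2)=((k+1)a,e^{-z/c_2}),\ z\in\cZ' .
\]
Suppose that a two-step estimator is consistent on $\cN$, and put $\Psi=\Psi((k+\frac12)a)$. Then w.h.p.\ $\Psi\le0$ in the first group and $\Psi>0$ in the second.

Let $K=k(k+1)$. We shall construct $K$ samples $(\bY,\bX^\bot,X_1,\ldots,X_n)$ for each group such that the values of $\Psi$ have the same sum in both groups. The law of each sample will be contiguous to some $\PP_\eta$ of its group, which means that events holding w.h.p.\ under $\PP_\eta$ also hold w.h.p.\ for that sample. We number the jumps so that $Y_1>\dots>Y_n$.

\emph{A contiguous model.}
The intensities $c_2y^{-1}e^{-\beta_2y}$ of $\bY$ for $\eta\in\cN$ are at bounded $L^1$ distance from each other. On the $U$ scale, $\bX^\bot$ has intensity $\PP(|u+\de\zeta_1+\xi_1|>\ov\Pi_2(\eps))$, $0<u<N_1$. This is within $2\EE|\de\zeta_1+\xi_1|$ in $L^1$ of the indicator of $\{u>\ov\Pi_2(\eps)\}$. By \eqref{expint}, these intensities are therefore also at bounded $L^1$ distance. Let $\PP_*$ be the law of $(\bY,\bX^\bot)$ when each of the two intensities is replaced by its pointwise minimum over $\cN$. By superposition of Poisson processes, $\PP_*\le C\,\PP_\eta$ on events determined by $(\bY,\bX^\bot)$, with $C$ independent of $\eps$.

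Put $v_i=-c_2(\gamma+\log Y_i)$. If $\beta_2=e^{-z/c_2}$, then \eqref{expint} gives $V_i=v_i+z+r_i$ with $0\le r_i\le CY_i$. Let $\wt\PP_\eta$ be the law obtained by drawing $(\bY,\bX^\bot)$ from $\PP_*$ and setting
\[
U_i=|v_i+z+\de\zeta_i+\xi_i| .
\]
Compared with \eqref{band}, the normal variables are shifted by $r_i$. By the Cauchy--Schwarz inequality, every event $A$ satisfies
\[
\wt\PP_\eta(A\mid\bY,\bX^\bot)\le\exp\Big(\frac12\sum_ir_i^2\Big)\,\PP_\eta(A\mid\bY,\bX^\bot)^{1/2}.
\]
Since $\sum_iY_i$ is tight, $\wt\PP_\eta$ is contiguous to $\PP_\eta$.

\emph{Coupling the samples.}
Draw one pair $(\bY,\bX^\bot)$ from $\PP_*$ and one sequence $(\zeta_i,\xi_i)$, to be shared by all samples. For each $i$ take independent uniform permutations $\sigma_i$ of $\cZ$ and $\sigma_i'$ of $\cZ'$. For each of the $K$ pairs $(z,z')\in\cZ\times\cZ'$, define a sample of the first group and a sample of the second group by
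\[
U_i=|v_i+z+\sigma_i'(z')+a\zeta_i+\xi_i|\qquad\text{and}\qquad U_i'=|v_i+z'+\sigma_i(z)+a\zeta_i+\xi_i| .
\]
The variable $\sigma_i'(z')+a\zeta_i$ is uniform on $(-ka,ka)$, and $\sigma_i(z)+a\zeta_i$ is uniform on $(-(k+1)a,(k+1)a)$. So each sample has a law $\wt\PP_\eta$ from the intended group. Furthermore,
\begin{equation}\label{multiset}
\text{for each $i$, the $K$ values of $X_i$ in the two groups agree up to order.}
\end{equation}

\emph{Making Step 1 agree.}
The samples do not yet share the statistic $T_1$. We achieve this by changing $X_1,\ldots,X_K$, working on the event $n\ge K$, which holds w.h.p. Label the samples in each group, and these $K$ positions, by $\mathbb Z/K\mathbb Z$. Let $\Sigma_p$ be the value of $\sum_{i>K}X_i$ in sample $p$ of the first group, and $\Sigma_q'$ its value in sample $q$ of the second. By \eqref{multiset}, $\sum_p\Sigma_p=\sum_q\Sigma'_q=:\Sigma$. With new independent variables $\nu_i$, $i\in\mathbb Z/K\mathbb Z$, uniform on $(1,2)$, put
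\[
x_{p,q}=\nu_{p+q}+(2\Sigma-\Sigma_p-\Sigma_q')/K .
\]
At position $i$, give sample $p$ of the first group the value $x_{p,i-p}$, and sample $q$ of the second group the value $x_{i-q,q}$. This preserves \eqref{multiset}. In all $2K$ samples we now have
\begin{equation}\label{samesum}
\sum_{i\le n}X_i=\sum_i\nu_i+2\Sigma-\Sigma/K .
\end{equation}

The change also preserves contiguity. Indeed, $\sum_iX_i\le S_1(1)$ under $\PP_\eta$, so $\Sigma$ is tight by contiguity. The vector $(Y_1,\ldots,Y_K)$ is tight in $(0,\infty)^K$. Given $\tau>0$, choose $L$ such that $\Sigma\le L$ and $1/L\le Y_K\le Y_1\le L$ with probability at least $1-\tau$ for small $\eps$. On this event, and conditionally on everything except the $\nu_i$, the new vector $(X_1,\ldots,X_K)$ of any one sample is uniform on a unit cube inside $[1,2+2L]^K$. Under $\wt\PP_\eta$, the conditional density of this vector given the rest of the sample is a positive continuous function of its argument and of $(Y_1,\ldots,Y_K)$. It is therefore at least some $c_L>0$ on the compact set in question. Hence the changed sample lies in an event $A$ with probability at most $\tau+\wt\PP_\eta(A)/c_L$, which proves contiguity.

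\emph{Conclusion.}
By contiguity, w.h.p.\ all $X_i$ exceed $\eps$ in all $2K$ samples. By \eqref{samesum} the samples then have the same $(T_1,\bY,\bX^\bot)$, so they use the same functions $\psi_i$. By \eqref{multiset}, the $K$ values of $\Psi$ have the same sum in the two groups. But, again by contiguity, w.h.p.\ all values in the first group are nonpositive and all values in the second are positive. This is a contradiction.
\end{proof}

\section{Estimation in the full model}\label{s5}

We now show that the losses in Section~\ref{s4} come from the two-step form. In the stable Clayton model, let $D_i^\circ$ be the residuals of the least squares regression of $D_i$ on $(1,\log Y_i)$. Up to the factor $-\wt\al_1$, these are the residuals of $\log X_i$ on $(1,\log Y_i)$.

\begin{theorem}\label{full}
Consider the stable Clayton subordinator with $\al_1>\al_2$ and the neighbourhoods \eqref{nbhd}, and let $x>0$.
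\begin{itemize}
\item[(i)] For every $b>0$ and every estimator based on all observed jumps,
\[
\liminf_{\eps\to0}\mathcal R_\eps(\wh\de,x)\ge2\Phi(-x\sqrt{I_0}).
\]
\item[(ii)] For every $b>1/4$ the estimator $\wh\de_0(D^\circ)$ attains this bound.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Keep the margins fixed and compare $\de=\de_\eps e^{\theta/\sqrt N}$ with $\de'=\de e^{2x/\sqrt N}$. By Lemma~\ref{local} with $z=0$ and all $d_l=0$, the total variation distance between the two laws of $(X_i,Y_i)_{i\le n}$ tends to $2\Phi(x\sqrt{I_0})-1$.

On the $U$ scale, $\bX^\bot$ has intensity $m_\de(u)=1-(1+e^w)^{-a}$ for $u<N_1$, where $w=\de\log(u/N)$ and $a=1+1/\de$. We have $m_\de\ge\Lambda(w)\ge e^{-|w|}/2$ and
\[
|\de\,\partial_\de m_\de|=(1+e^w)^{-a}\big|aw\Lambda(w)-\de^{-1}\log(1+e^w)\big|\le C(1+|w|)e^{-|w|}.
\]
Since $du=(N/\de)e^{w/\de}dw$, it follows that $\int(\de\,\partial_\de m_\de)^2/m_\de\,du=O(N/\de)$. Hence $\int(\sqrt{m_\de}-\sqrt{m_{\de'}})^2du=O(1/\de)$. The Hellinger affinity of the two Poisson laws is $\exp(-\frac12\int(\sqrt{m_\de}-\sqrt{m_{\de'}})^2du)$, which tends to one.

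The two laws of the complete data are therefore at distance at most $2\Phi(x\sqrt{I_0})-1+o(1)$. The summation in \eqref{telescope}, with this number in place of $\kappa_\tau$, gives the claim.

(ii) By Lemma~\ref{regr}, $D_i^\circ=(\rho/\de)(W_i+\mu_0+\mu_1E_i)$, where $-(\mu_0,\mu_1)$ are the least squares coefficients of $W_i$ on $(1,E_i)$. Since $\EE W_1=O(1/\de)$, they are $O_P(N^{-1/2}+N^{-b})=o_P(N^{-1/4})$. Apply Proposition~\ref{upper} with $j=0$.
\end{proof}

\begin{proposition}\label{gammafull}
In Example~\ref{exG}, let $s^2$ be the mean squared residual of the least squares regression of $\log X_i$ on $(1,\log Y_i)$, and let $\wh c_1=n_1/|\log\eps|$. At every fixed parameter,
\[
\sqrt{3(\wh c_1^{\,2}s^2-1)_+}=\de+O_P(N^{-1/2}).
\]
\end{proposition}

\begin{proof}
Put $e_i=\de\zeta_i+\xi_i$. As $\int_0^\infty\PP(e_1<-v)\,dv<\infty$, the absolute value in \eqref{band} affects only finitely many jumps of the whole path. By \eqref{expint} and summability of the jumps,
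\[
-c_1\log X_i=\text{const}-c_2\log Y_i+e_i+r_i,\qquad\sum_ir_i^2=O_P(1).
\]
The $e_i$ are centred, independent of $\bY$, and have variance $1+\de^2/3$. Their projection onto the two regressors thus has Euclidean norm $O_P(1)$. Consequently $c_1s\sqrt n=(\sum_ie_i^2)^{1/2}+O_P(1)$, and $c_1^2s^2=1+\de^2/3+O_P(N^{-1/2})$. Finally, $\wh c_1=c_1+O_P(N^{-1/2})$.
\end{proof}

\section{Comparison with the likelihood-based second step}\label{s6}

It remains to place the estimator of \cite{EK} relative to these bounds. The following result is proved in the Appendix.

\begin{proposition}\label{EK}
Assume {\rm(A)}. W.h.p.\ the derivative of \eqref{lik} has a root in $[1,\infty)$. Let $\wt\de$ be any such root.
\begin{itemize}
\item[(i)] If $b<1/4$, then $\sqrt N\log(\wt\de/\de)$ is asymptotically normal with mean zero and variance $1/I_0+1/2$.
\item[(ii)] If $1/4<b<1/2$, then, with independent standard normal $\xi_1,\xi_2$,
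\[
N^{1-2b}\log(\wt\de/\de)\std-\frac{(\xi_1+\xi_2)^2+\xi_2^2}{4I_0}.
\]
\item[(iii)] If $b>1/2$, then $\wt\de=O_P(\sqrt N)$, so that $\wt\de/\de\to0$ in probability.
\end{itemize}
\end{proposition}

Table~\ref{tab} collects the efficiencies. For $b<1/4$ a change of inference function recovers all the information. For $1/4<b<1/2$ it recovers the rate $\sqrt N$, but only a small part of the information. For $b\ge1/2$ it cannot recover the rate.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Range of $b$&$(0,\frac14)$&$(\frac14,\frac38)$&$(\frac38,\frac5{12})$&$(\frac5{12},\frac7{16})$&$(\frac12,\infty)$\\
\hline
Estimator of \cite{EK}&58.3&0&0&0&0\\
Best two-step estimator&100&12.6&4.8&2.5&0\\
Best estimator&100&100&100&100&100\\
\hline
\end{tabular}
\caption{Asymptotic efficiency in percent for $\log\de$ in the stable Clayton model with $\al_1>\al_2$ and $\de\sim N^b$. A zero means that the rate $\sqrt N$ is not attained uniformly on $\cN_\eps$.}\label{tab}
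\end{table}

\begin{remark}
The second step \eqref{lik} can fail at fixed parameters even with stable margins, for which Step 1 is consistent. Let $\al_1>\al_2$ and $\fc_\de(u,v)=\varphi_\de(u-v)+\varphi_\de(u+v)$, where $\varphi_\de$ is the centred normal density with variance $\de$. Then $\partial_\vt\log\fc_\vt(u,v)\ge((u-v)^2-\vt)/(2\vt^2)$. Also, $\fC_\vt(u,v)$ is half the expected length of $[-u,u]\cap([-v,v]+\sqrt\vt\,\xi_1)$, so it is nonincreasing in $\vt$. Since $\max_i|U_i-V_i|=O_P(\log N)$, w.h.p.\ all $X_i$ are observed, and then $l'(\vt)>0$ for all $\vt<n^{-1}\sum_i(\wt U_i-\wt V_i)^2$. By \eqref{errors},
\[
\frac1{nN}\sum_i(\wt U_i-\wt V_i)^2\std\int_0^\infty(\xi_1+\xi_2s)^2e^{-3s}\,ds>0 .
\]
Hence every root of $l'$ tends to infinity in probability.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{scores}]
We have $B_{0,a}=1$ and
\[
B_{l+1,a}=(a-(a+1)\Lambda)B_{l,a}+\Lambda(1-\Lambda)\,\partial_\Lambda B_{l,a}.
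\]
Each step multiplies the leading coefficient by $-(a+1+l)$, so $B_{l,a}$ is a polynomial in $\Lambda$ of exact degree $l$. The coefficients of the projection solve a nonsingular linear system depending smoothly on $a$. The function $\chi'$ is bounded, while the higher derivatives of $\chi$ and all derivatives of $\Lambda$ decay exponentially. This gives (i). Integration by parts gives $\int h_{j,a}^{(l)}f_a=(-1)^l\int h_{j,a}B_{l,a}f_a$, and hence (ii).

Under $f_1$ the variable $y=\tanh(w/2)=2\Lambda(w)-1$ is uniform on $(-1,1)$, and $w=\log\frac{1+y}{1-y}$. Let $L_l$ be the Legendre polynomials. From $((1-y^2)L_l')'=-l(l+1)L_l$ and integration by parts, $\int_{-1}^1wL_l\,dy=4/(l(l+1))$ for odd $l$. The recursion $(2l+1)yL_l=(l+1)L_{l+1}+lL_{l-1}$ then yields
\[
\frac12\int_{-1}^1\chi L_l\,dy=\frac2{(l-1)(l+2)},\qquad l=2,4,\ldots
\]
The integral vanishes for $l=0$ and for odd $l$. So the projection has degree at most $2j$ and mean zero, which makes it a combination of $B_{1,1},\ldots,B_{2j,1}$. By Parseval's identity,
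\[
\int h_{j,1}^2f_1=\sum_{l>2j,\ l\text{ even}}\frac{4(2l+1)}{(l-1)^2(l+2)^2}=I_j .
\]
Since $(wf_1)'=-\chi f_1$, we get $\int wh_{j,1}'f_1=\int h_{j,1}\chi f_1=I_j$. Finally $B_{2,1}=L_2(y)$, so $\int\chi''f_1=\int\chi B_{2,1}f_1=1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{decouple}]
After multiplying its second coordinate by $\al_1$, the statistic $T_1$ is the sum of $(1,\log(N_1/U))$ over all jumps with $U<N_1$. Split it as $T'+T''$ according to $U\le2N$ or $U>2N$. Then $T''$ is independent of the jumps with $U\le2N$, and these include all $(X_i,Y_i)$ w.h.p. Moreover, $T'$ is within $O_P(\sqrt N\log N_1)=o_P(\sqrt{N_1})$ of a deterministic point of $\mathbb Z\times\mathbb R$. It therefore suffices to show that translations in $\mathbb Z\times\mathbb R$ of size $o(\sqrt{N_1})$ change the law of $T''$ by $o(1)$ in total variation.

The values $\log(N_1/U)$ contributing to $T''$ have intensity $N_1e^{-s}$ on $(0,\log(N_1/(2N)))$, which is at least $N_1/e$ on $(0,1)$. Hence $T''$ has an independent summand $(\nu,\sum_{i\le\nu}\upsilon_i)$, where $\nu$ is Poisson with mean $N_1/e$ and the $\upsilon_i$ are uniform on $(0,1)$. By the local limit theorem for densities, we may replace the second coordinate, at a cost $o(1)$, by a conditionally normal variable with mean $\nu/2$ and variance $\nu/12$. An integer translation of size $o(\sqrt{N_1})$ changes the Poisson law by $o(1)$. For a given value of the first coordinate, the conditional mean and variance change by $o(\sqrt{N_1})$, while the variance is w.h.p.\ of order $N_1$. So the conditional normal law also changes by $o(1)$.
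\end{proof}

\begin{proof}[Proof of Lemma~\ref{local}]
All expansions are uniform on $|w|\le3\log N$. Since the $B_l$ are bounded, Taylor's formula gives
\[
\frac{f_{a_\eps}(w-z\omega)}{f_{a_\eps}(w)}=1+g_{z,0}(w)+O(\omega^{k+1}),\qquad\omega^{k+1}=o(N^{-1/2}).
\]
Next, $1+wB_1(w)=-\chi(w)+O(|w|/\de_\eps)$, $|\partial_a\log f_a(w)|\le C(1+|w|)$ and $a-a_\eps=O(N^{-1/2}/\de_\eps)$. As $\chi$ is Lipschitz, this gives
\[
\frac{p_{z,\theta}(w)}{f_{a_\eps}(w-z\omega)}=1-\frac\theta{\sqrt N}\chi(w)+o(N^{-1/2}).
\]
The product of the two expansions is $1+g+o(N^{-1/2})$. Both $p_{z,\theta}$ and $f_{a_\eps}$ give mass $O(N^{-3})$ to $\{|w|>3\log N\}$. So $p_{z,\theta}$, conditioned on the complement of this set, has $P$-density $1+g+o(N^{-1/2})$. Integration shows that $Pg=o(N^{-1/2})$. The squared Hellinger distance between $p_{z,\theta}$ and $Q_g$ is thus $o(1/N)$, which proves the first claim.

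For the second claim, the density of $Q_{g-2xh/\sqrt N}$ with respect to $Q_g$ is $1+v/\sqrt N$, where $v=-2x(h-Ph)/(1+g-Pg)$. Under $Q_g$ the function $v$ is centred and $O(\log N)$, and its variance tends to $\sigma^2=4x^2I$. The log-likelihood ratio of the $n$-fold products therefore converges in law to a normal variable $\Gamma$ with mean $-\sigma^2/2$ and variance $\sigma^2$. The total variation distance tends to $\EE(1-e^\Gamma)_+=2\Phi(\sigma/2)-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{EK}]
We have $\fc_\vt(u,v)=(\vt/u)f_{1+1/\vt}(\vt\log(u/v))$. Let $H=-\Lambda\log\Lambda-(1-\Lambda)\log(1-\Lambda)$, an even function with values in $[0,\log2]$. Differentiation gives
\[
-\frac\vt n\,l'(\vt)=\frac1n\sum_i\chi_\vt(\vt D_i)+\frac\vt n\,\partial_\vt\fC_\vt(n_1,n),\qquad
\chi_\vt=\chi+\frac1{1+\vt}-\frac H\vt .
\]
With $r=n/n_1\to0$, the term involving $\fC_\vt$ is bounded by $r^\vt(1+|\log r|)$. It is $o_P(1)$ uniformly for $\vt\ge1$, and $o_P(1/N)$ uniformly for $\vt\ge\de/2$.

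The function $m(\vt)=n^{-1}\sum_i(\chi(\vt D_i)+1)$ is increasing. With $d=n^{-1}\sum_i|D_i|=o_P(1)$, it satisfies $\vt d-1\le m(\vt)\le\vt d$. So w.h.p.\ $l'$ is positive at $1$ and negative for large $\vt$, and every root satisfies $1/3\le m(\wt\de)\le2$. If $b>1/2$, Lemma~\ref{regr} gives $\sqrt Nd\ge|Z_1+Z_2|+o_P(1)$, which proves (iii).

Let $b<1/2$. From $m(\wt\de)\ge1/3$ we get $\wt\de\to\infty$, and hence $m(\wt\de)\to1$, in probability. For fixed $\sigma>0$, $m(\sigma\de)$ converges in probability to $1+\int\chi(\sigma w)f_1(w)\,dw$. This limit is strictly increasing in $\sigma$ and equals one at $\sigma=1$. Therefore $\wt\de/\de\to1$ in probability.

As $-\chi_\de(W_1)$ is a score, $\EE\chi_\de(W_1)=0$. The function $\chi_\de'$ is odd, the odd part of $\log\Lambda(w)$ is $w/2$, and
\[
f_{1+1/\de}/f_1=1+\de^{-1}(1+\log\Lambda)+O\big(\de^{-2}(1+w^2)\big).
\]
By Lemma~\ref{scores}(iii) it follows that $\de\,\EE\chi_\de'(W_1)\to I_0/2$ and $\EE\chi_\de''(W_1)\to1/2$. Lemma~\ref{regr} and a second order Taylor expansion now give
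\[
\frac1n\sum_i\chi_\de(\de D_i)=\frac1n\sum_i\chi_\de(W_i)+\frac{I_0(Z_1+Z_2)}{2\sqrt N}+\frac{\de^2}{4N}\big((Z_1+Z_2)^2+Z_2^2\big)+o_P\Big(\frac1{\sqrt N}+\frac{\de^2}N\Big).
\]
The first term on the right, multiplied by $\sqrt N$, is asymptotically normal with variance $I_0$ and asymptotically independent of $(Z_1,Z_2)$. As in the proof of Proposition~\ref{upper}, the derivative of $n^{-1}\sum_i\chi_\vt(\vt D_i)$ with respect to $\log\vt$ is $I_0+o_P(1)$ between $\de$ and $\wt\de$. Hence $\log(\wt\de/\de)$ equals $-(I_0+o_P(1))^{-1}$ times the right side above, which proves (i) and (ii).
\end{proof}

\end{document}
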